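\documentclass[runningheads]{llncs}

\usepackage[authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\V}{\mathcal{V}}
\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}

\title{Land and Neighbor Allocation with Unrestricted Additive Preferences: Dictatorship Results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Land and Neighbor Allocation: Dictatorship Results}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of land to two or more agents who have additive values, of either sign, for plots and for neighbors, and who may be left without a plot. We prove that if at least two plots are adjacent, then every deterministic, strategyproof and Pareto optimal mechanism has a dictator: a fixed agent who always obtains a best combination of plot and neighbors. The same holds for randomized mechanisms that are strategyproof and ex ante Pareto optimal. Neither non-bossiness nor group strategyproofness is assumed. When the plots come in adjacent pairs, we characterize these mechanisms, on profiles without ties, as the sequential dictatorships.
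\end{abstract}

\section{Introduction}

People who receive land care about the plot and also about who lives next door. \citet{EPTZ20} modeled this with additive utilities on a graph of plots. \citet{Aziz21} allowed negative values and proved that individual rationality, Pareto optimality and strategyproofness cannot be met together. He also observed that the last two properties can be met by a serial dictatorship.

This leaves open whether there is anything in between. A planner who gives up individual rationality may still wish to protect a few sitting tenants, to give different agents priority for different plots, or to treat equals equally by lottery. Rights of the first two kinds are compatible with efficiency and strategyproofness when no plots are adjacent, through trading mechanisms. One might expect some of them to survive when adjacency is rare, for instance when a large estate contains just one pair of adjacent plots.

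We show that none survives. Suppose that there are at least two agents, that their additive values are unrestricted, and that agents may be left without a plot. If the plot graph has an edge, then every strategyproof mechanism that is deterministic and Pareto optimal, or randomized and ex ante Pareto optimal, has a dictator (Theorem~\ref{thm:main}). The dictator can take any plot, however far from the edge, and can choose her neighbors. Consequently no other agent can be guaranteed anything, be it a plot or the right to stay out. With at least two plots, the edge is necessary for the deterministic result. For plot graphs that consist of disjoint edges, we go on to describe all such mechanisms on profiles without ties (Theorem~\ref{thm:rooms}).

The main difficulty is bossiness. An agent's report may change the outcomes of others without changing her own, and at a general profile Pareto optimality says very little. We get around this with one quantity that any two agents share, namely the probability that they are neighbors. An agent who cares only about this probability will push it to an extreme. We use this to show that her report cannot take any option away from the prospective dictator.

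\paragraph{Related Work}

The dictatorship theorem of \citet{Gibb73} and \citet{Satt75}, and its version for lotteries by \citet{Hyll80} (see also \citet{DPS07}), require unrestricted preferences over social outcomes. They do not apply here, since an agent cares only about her own plot and neighbors. In house allocation their conclusion is false \citep{Papa00,PyUn17}, even when ties are allowed \citep{AlMo11,JaMa12}.

The closest results are due to \citet{RoAh20}, who study allocation under general constraints with unrestricted strict preferences. They characterize the strategyproof and Pareto optimal mechanisms for two agents. For any number of agents, they show that the \emph{group} strategyproof and Pareto optimal roommate mechanisms are sequential dictatorships. They note that under individual strategyproofness no characterization is known even for house allocation. Our main theorem needs only individual strategyproofness and additive preferences, holds for every plot graph with an edge, and covers lotteries.

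The impossibility results of \citet{AlBa94}, \citet{Sonm99} and \citet{Aziz21} rely on individual rationality, as does the characterization of coalition formation rules by \citet{Rodr09}. \citet{CHL16} and \citet{HNR24} study welfare in room-roommate problems, the latter under strategyproofness. Our proof uses option sets in the manner of \citet{BaPe90}, the convexity of indirect utility as in \citet{Roch87}, and a truncation argument like that of \citet{AlBa94}.

\section{Preliminaries}

\paragraph{Model}

There is a set $N$ of $n\geq 2$ agents and a finite undirected \emph{plot graph} on a set $\V$ of plots. An \emph{allocation} gives each agent at most one plot and each plot to at most one agent. Agents on adjacent plots are \emph{neighbors}. The \emph{state} of agent $i$ is either \emph{out}, if she has no plot, or the pair $(v,B)$ of her plot and her set of neighbors. Every pair with $B\subseteq N\setminus\{i\}$ and $|B|\leq\deg v$ is a possible state.

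A \emph{type} of agent $i$ consists of arbitrary rational numbers $u_i(v)$ for $v\in\V$ and $\phi_{i,j}$ for $j\neq i$. All of them are private. Her utility is zero when she is out, and in state $(v,B)$ it is
\[
u_i(v)+\sum_{j\in B}\phi_{i,j}.
\]
This is the model of \citet{Aziz21}, with no restriction on who may care about whom.

We identify a state with its $0$--$1$ vector indexed by plots and other agents, so that out is the vector $0$. Let $P_i$ be the convex hull of the states of $i$. A lottery over allocations gives $i$ an \emph{expected state} in $P_i$, and a type is a linear function on $P_i$. We write $[v]$ and $[j]$ for the coordinate functions and put $[\V]=\sum_v[v]$. For example, type $[v]-2[j]$ has value $1$ for plot $v$, value $-2$ for neighbor $j$, and value $0$ for everything else. Type
\[
e=-[\V]
\]
only wants to be out.

A \emph{face} of $P_i$ is the set of maximizers of some type, which is said to \emph{define} it. We describe a face by the states in it. A lottery whose expected state lies in a face uses only states in that face. A state $z=(v,B)$ is the unique maximizer of
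\[
\theta_z=[v]+\sum_{j\in B}[j]-\sum_{j\notin B}[j]-\bigl(|B|+\tfrac12\bigr)[\V].
\]
Type $\theta_z-\frac12[\V]$ defines the face $\{0,z\}$. If $k\notin B$ and $|B|<\deg v$, then $\theta_z+[k]$ defines the face $\{z,(v,B\cup\{k\})\}$.

\paragraph{Properties}

A \emph{mechanism} maps each profile of reported types to a lottery over allocations. It is \emph{deterministic} if the lottery is always a single allocation. It is \emph{strategyproof (SP)} if no agent can ever raise her expected utility by misreporting.

An allocation is \emph{Pareto optimal (PO)} if no allocation is at least as good for everyone and better for someone. A lottery is \emph{ex ante PO} if no lottery improves on it in the same sense. Every allocation in the support of an ex ante PO lottery is PO. We call a mechanism \emph{efficient} if it is deterministic and always PO, or if it is always ex ante PO. One consequence of PO is used repeatedly: an agent cannot have negative utility unless some neighbor values her positively, since otherwise she could be removed.

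An agent is a \emph{dictator} if at every profile she obtains one of her best states with probability one.

\section{Impossibility of Achieving PO and SP without a Dictator}

We show that a single pair of adjacent plots forces a dictator.

\begin{theorem}\label{thm:main}
If there are at least two agents and the plot graph has an edge, then every SP and efficient mechanism has a dictator.
\end{theorem}

Fix such a mechanism $f$. Let $a$ be a plot of maximum degree and let $b$ be adjacent to it. The proof rests on four claims. The first compares the options that an agent has against two reports of another agent, and the second shows that suitable options cannot be taken away. The last two identify the dictator.

\paragraph{Menus}

Fix two agents $d$ and $k$ and the reports of all others. For a report $\tau$ of $k$, the \emph{menu} $K_\tau\subseteq P_d$ is the closed convex hull of the expected states that $d$ can obtain by varying her report. By SP, reporting $\theta$ gives her a maximizer of $\theta$ on $K_\tau$. In particular, if $K_\tau$ meets a face, then $d$ can obtain a state in that face with certainty. Let $Y$ be the face of states in which $k$ is a neighbor of $d$. We write $y$ for the probability that they are neighbors, and $y_\tau$ when the report of $k$ needs to be shown.

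We will often confine $d$ to a face $F$. Let $\psi$ define $F$, and put
\[
f^F(\theta,\tau)=\lim_{M\to\infty} f(\theta+M\psi,\tau),
\]
where the two arguments are the reports of $d$ and $k$. There are countably many types, so one subsequence of integers $M$ gives convergence for all $\theta$ and $\tau$. The restricted mechanism $f^F$ has three properties.
\begin{enumerate}
\item It is SP for $k$, because her incentive inequalities pass to the limit.
\item Each allocation that it uses is PO at $(\theta+M\psi,\tau)$ for infinitely many $M$.
\item If $K_\tau$ meets $F$, then it gives $d$ a maximizer of $\theta$ on $K_\tau\cap F$. Indeed, her expected state $q_M$ satisfies $\theta(q_M)-\theta(q)\geq M(\psi(q)-\psi(q_M))\geq0$ for each $q\in K_\tau\cap F$, and the left side is bounded.
\end{enumerate}

For a nonempty compact convex set $K\subseteq P_d$, let $h_K(\theta)=\max_{q\in K}\theta(q)$. We write $K\preceq K'$ if, for every $\theta$, the function
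\[
D_\theta(s)=h_{K'}(\theta+s[k])-h_K(\theta+s[k])
\]
is nondecreasing. Each of the two terms is convex in $s$, and the $[k]$-coordinate of a maximizer is a subgradient. Hence $K\preceq K'$ holds whenever every type has maximizers $q\in K$ and $q'\in K'$ with $[k](q)\leq[k](q')$. In particular, if $y_\tau\leq y_{\tau'}$ for every report of $d$, then $K_\tau\preceq K_{\tau'}$. The same inference is valid in $f^F$ for $K_\tau\cap F$ and $K_{\tau'}\cap F$, when these sets are nonempty.

\begin{clm}\label{c:compare}
Suppose that $K\preceq K'$ and that $K$ meets $Y$. Then $K'$ meets $Y$, and for all $\theta$,
\begin{equation}\label{eq:delta}
h_{K'}(\theta)-h_K(\theta)\leq h_{K'\cap Y}(\theta)-h_{K\cap Y}(\theta).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $0\in K'$, then $K\cap Y\subseteq K'$;
\item[(b)] if $K'\cap Y\subseteq K$, then $K'\subseteq K$;
\item[(c)] if $0\in K'$, then $0\in K$.
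\end{enumerate}
\end{clm}

\begin{proof}
Since $D_0(1)\geq D_0(0)=0$, the set $K'$ meets $Y$. By compactness, $h_K(\theta+s[k])-s$ tends to $h_{K\cap Y}(\theta)$ as $s\to\infty$, and likewise for $K'$. So the right side of \eqref{eq:delta}, which we call $\Delta(\theta)$, is the limit of $D_\theta$. This proves \eqref{eq:delta}.

For (a), note that $[\V]=1$ on $Y$, so subtracting a multiple of $[\V]$ from $\theta$ leaves $\Delta(\theta)$ unchanged. A large multiple makes out the best state, and then $h_{K'}(\theta)=0\geq h_K(\theta)$. Hence $\Delta(\theta)\geq0$ for all $\theta$, which gives $K\cap Y\subseteq K'\cap Y$. Under the hypothesis of (b) we have $\Delta\leq0$, so $h_{K'}\leq h_K$. For (c), $\Delta(e)=0$ gives $h_K(e)\geq h_{K'}(e)=0$. \qed
\end{proof}

The next claim says that if $d$ can stay out, and can make an unwilling $k$ her neighbor on any non-isolated plot, then $k$ has no influence on the states available to $d$. For now, the remaining agents have very simple types.

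\begin{clm}\label{c:robust}
Suppose that each agent other than $d$ and $k$ reports $e$, $[d]$ or $-[d]$. Suppose that $K_e$ contains $0$ and contains $(v,\{k\})$ for every non-isolated plot $v$. Then:
\begin{enumerate}
\item[(i)] $K_e\preceq K_\tau$ for every $\tau$;
\item[(ii)] every state in $K_e$ belongs to $K_\tau$ for every $\tau$;
\item[(iii)] if $(v,B)\in K_e$, $k\notin B$ and $|B|<\deg v$, then $(v,B\cup\{k\})\in K_e$.
\end{enumerate}
\end{clm}

\begin{proof}
We begin with a consequence of PO, which holds in $f$ and in each $f^F$.
\begin{quote}
(P) If $k$ reports a type that gives value zero to every agent but $d$, then she gets her highest utility among the allocations that leave the state of $d$ unchanged.
\end{quote}
Indeed, take an allocation with the same state for $d$ that is better for $k$. Remove every third agent who is not a neighbor of $d$. No third agent is worse off than originally, so this is a Pareto improvement.

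\smallskip\noindent\emph{Step 1: proof of (i).}
Fix a report of $d$, and consider the types $e-t[d]$ of $k$ for $t\geq0$. By (P), under each of these reports $k$ is out unless she is a neighbor of $d$. So type $e-t[d]$ obtains $-(1+t)y$ from any of them, and SP forces them all to give the same $y=y_e$. By reporting $\tau$, this type obtains at least $-1-ty_\tau$. Letting $t\to\infty$ gives
\begin{equation}\label{eq:min}
y_e\leq y_\tau .
\end{equation}
This proves (i). In particular, every menu meets $Y$.

\smallskip\noindent\emph{Step 2: every menu contains $0$.}
Let $\tau_t=[a]+t[d]$. By (P), if $k$ reports $\tau_t$, then she gets $a$ whenever $d$ is out. Let $H$ be the face defined by $[k]-[\V]$. It consists of $0$ and the states in $Y$, so every menu meets it.

Let $d$ report $e$ in $f^H$, and let $t<0$. If $k$ reports $e$, then $d$ is out, so type $\tau_t$ can secure utility at least $0$. Her truthful utility is at most $1+ty_{\tau_t}$, so $y_{\tau_t}\leq1/|t|$. Type $\tau_{-1}$ therefore obtains at least $1-2/|t|$ by reporting $\tau_t$. Letting $t\to-\infty$ shows that $y_{\tau_{-1}}=0$, and so $0\in K_{\tau_{-1}}$. By Claim~\ref{c:compare}(a), this menu also contains $(a,\{k\})$ and $(b,\{k\})$.

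Now let $t>0$. We show that $K_{\tau_t}$ meets two particular faces.
\begin{enumerate}
\item Let $F_1$, defined by $[a]-[\V]$, consist of $0$ and the states on $a$. Let $d$ report $\theta_{(a,\{k\})}$ in $f$. By \eqref{eq:min}, $y=1$ whatever $k$ reports. Type $\tau_{-1}$ does not get $a$ when truthful, so by SP no report gives her $a$ with positive probability. Against $\tau_t$, agent $d$ must then be on $a$. Otherwise we could move her to $a$, put her neighbors on adjacent plots and remove everyone else. This is possible because $a$ has maximum degree, and it helps $d$ and harms nobody. So $K_{\tau_t}$ meets $F_1$.
\item Let $F_2$, defined by $[k]+\sum_{w\text{ adjacent to }a}[w]-2[\V]$, consist of $0$ and the states in $Y$ on plots adjacent to $a$. Let $d$ report $\theta_{(b,\{k\})}$ in $f$. If $k$ reports $\tau_{-1}$, then $d$ gets $(b,\{k\})$, and $k$ gets $a$ by (P). Being on $a$ next to $d$ is the best outcome for type $\tau_t$, so she also gets it with certainty when truthful. So $K_{\tau_t}$ meets $F_2$.
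\end{enumerate}

Let $d$ report $e$ in each of the following three mechanisms.
\begin{enumerate}
\item In $f^{F_1}$, type $\tau_{1/2}$ obtains utility $1$ by reporting $\tau_{-1}$. When truthful she obtains $1$ if $d$ is out and at most $\frac12$ if $d$ is on $a$. Hence $d$ is out, and $0\in K_{\tau_{1/2}}$.
\item In $f^{F_2}$, each report $\tau_t$ with $t>0$ gives $k$ plot $a$ with certainty, by (P). Report $\tau_{1/2}$ gives $y=0$. As type $\tau_{1/2}$ cannot gain by reporting $\tau_t$, we have $y_{\tau_t}=0$. Hence $0\in K_{\tau_t}$ for all $t>0$.
\item In $f^H$, type $\tau_t$ with $t>0$ therefore has utility $1$. By reporting an arbitrary $\tau$ she obtains at least $ty_\tau$. Letting $t\to\infty$ gives $y_\tau=0$. Hence $0\in K_\tau$.
\end{enumerate}
Claim~\ref{c:compare}(a) now yields
\begin{equation}\label{eq:Y}
K_e\cap Y\subseteq K_\tau\quad\text{for every }\tau.
\end{equation}
It remains to prove (ii) for a state $z=(v,B)\in K_e$ with $k\notin B$, and to prove (iii). Fix such a state.

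\smallskip\noindent\emph{Step 3: a report whose options are never lost.}
Let $G$ be the face defined by $[v]$ if $v$ is not isolated, and by $[v]+[k]$ if $v$ is isolated. Then $z\in G$, and $k$ cannot be on $v$ when the state of $d$ is in $G$. By \eqref{eq:Y}, every menu meets $G\cap Y$. Let $G'$ be the face consisting of $0$ and the states in $G\cap Y$. It is defined by $[v]+[k]-2[\V]$ in the first case and equals $H$ in the second. Put $\sigma_t=[v]+t[d]$ and $\sigma=\sigma_{1/2}$.

In $f^G$, type $\sigma_t$ has utility $ty$ whatever she reports. Thus $\sigma_{-1}$ minimizes $y$ and $\sigma$ maximizes it, so
\begin{equation}\label{eq:G}
K_{\sigma_{-1}}\cap G\ \preceq\ K_\tau\cap G\ \preceq\ K_\sigma\cap G\quad\text{for every }\tau.
\end{equation}
Next fix any report of $d$ in $f^{G'}$. By (P), type $\sigma_t$ obtains $1+(t-1)y$ from any report $\sigma_{t'}$. So all reports $\sigma_t$ with $t<1$ give the same $y=y_\sigma$. Comparing with the report $e$ gives $1+(t-1)y_\sigma\geq ty_e$, and letting $t\to-\infty$ gives $y_\sigma\leq y_e$. Hence $K_\sigma\cap G'\preceq K_e\cap G'$.

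By Claim~\ref{c:compare}(a), $K_\sigma\cap G\cap Y$ is contained in $K_e$, and then by \eqref{eq:Y} in every menu. Applying Claim~\ref{c:compare}(b) to the second relation in \eqref{eq:G}, we obtain
\begin{equation}\label{eq:sigma}
K_\sigma\cap G\subseteq K_\tau\quad\text{for every }\tau.
\end{equation}

\smallskip\noindent\emph{Step 4: proof of (ii) and (iii).}
Apply Claim~\ref{c:compare}(b) and \eqref{eq:Y} to the first relation in \eqref{eq:G}, with $\tau=e$. This gives $z\in K_{\sigma_{-1}}$. Restrict $f$ to the face $\{0,z\}$ and let $d$ report $[\V]$. Against $\sigma_{-1}$ she gets $z$, and $k$ has utility $0$. If $k$ reports $\sigma$ instead, then $k$ is never a neighbor of $d$, and she gets $v$ whenever $d$ is out. By SP for type $\sigma_{-1}$, agent $d$ is never out. So $z\in K_\sigma$, and (ii) follows from \eqref{eq:sigma}.

Suppose now that $|B|<\deg v$, and let $z'=(v,B\cup\{k\})$. Restrict $f$ to the face $\{z,z'\}$, and let $d$ report $[k]$ and $k$ report $\sigma$. State $z$ cannot occur, since moving $k$ to an empty plot adjacent to $v$ would help both agents and harm nobody. So $z'\in K_\sigma$, and (iii) follows from \eqref{eq:sigma} with $\tau=e$. \qed
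\end{proof}

\paragraph{Contests between agents}

Let $M_i$ be the menu of $i$ when all other agents report $e$. By PO, it contains $0$ and every state $(v,\emptyset)$. We write $i\to k$ if $M_i$ contains $(v,\{k\})$ for every non-isolated plot $v$. In that case Claim~\ref{c:robust} applies with $d=i$ and with all third agents reporting $e$.

A \emph{pair type} of $i$ for $k$ gives a value $\phi>0$ to $k$ and value zero to all other agents. Its plot values $u$ are all negative and satisfy
\[
u(w)<\min\{u(a),u(b),-\phi\}\quad\text{for all }w\notin\{a,b\}.
\]
We also use the type $c=2[a]-[\V]-2\sum_j[j]$. It has utility $1$ for $(a,\emptyset)$ and negative utility for every other state with a plot.

Suppose that $i$ and $k$ report pair types for each other, at most one other agent reports $c$, and the rest report $e$. Then PO allows only three outcomes for the pair:
\[
\alpha:\ i\text{ on }a,\ k\text{ on }b;\qquad
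\beta:\ i\text{ on }b,\ k\text{ on }a;\qquad
\omega:\ \text{both out}.
\]
To see this, note that agents of type $e$ are out, and an agent of type $c$ is out or in state $(a,\emptyset)$. If $i$ and $k$ are not neighbors, or if neither is on $a$ or $b$, then neither can have a plot, since both could be removed. If they are neighbors and exactly one is on $a$ or $b$, then the other of these two plots is empty, and her partner gains by moving there.

Any two rationals are the utilities for $(\alpha,\beta)$ of some pair type, as one sees by taking $\phi$ large. When the choice does not matter, we name a pair type by these two utilities.

\begin{clm}\label{c:two}
For any two agents $i$ and $k$, we have $i\to k$ or $k\to i$. If $i\to k$, then $[i]$ vanishes on $M_k$, so the two cases are exclusive.
\end{clm}

\begin{proof}
Let $i$ and $k$ report pair types and let all others report $e$. This is a choice among three allocations, with utilities that are unrestricted up to an additive constant. We first give a short argument for this two-agent case of the theorem of \citet{Hyll80}.

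Let $\xi,\eta,\zeta$ be the three outcomes in any order. Consider the strict profiles at which $i$ ranks $\xi$ first, $k$ ranks $\eta$ first, and at least one of them ranks $\zeta$ last. At these profiles $\zeta$ is Pareto dominated. They are connected by changes of one report at a time, so by SP the probability of $\xi$ is a constant $\lambda(\xi,\eta)$ on them.

Now let the utilities of $i$ be within $\varepsilon$ of the indicator of $\xi$, and let those of $k$ be within $\varepsilon$ of its negative. Within this class, a change of one report changes the probability of $\xi$ by at most $2\varepsilon$, by SP. The class contains a profile with rankings $(\xi\eta\zeta,\eta\zeta\xi)$ and one with rankings $(\xi\zeta\eta,\zeta\eta\xi)$. Hence $\lambda(\xi,\eta)=\lambda(\xi,\zeta)$. Exchanging the roles of the agents gives $\lambda(\xi,\eta)=\lambda(\zeta,\eta)$. So all six constants have a common value $\lambda$.

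If $f$ is deterministic, then $\lambda\in\{0,1\}$. Suppose that $f$ is ex ante PO, and consider the profile at which the utilities for $(\xi,\zeta,\eta)$ are $(1,\frac23,0)$ for $i$ and $(0,\frac23,1)$ for $k$. Against this report of $k$, a type of $i$ with utilities $(1-\varepsilon,1,0)$ obtains $\lambda$ when truthful. She cannot gain by moving to our profile, so there $\Pr[\eta]\geq1-\lambda$. Symmetrically, $\Pr[\xi]\geq\lambda$. If $0<\lambda<1$, then moving equal probability from $\xi$ and $\eta$ to $\zeta$ helps both agents. So again $\lambda\in\{0,1\}$.

After exchanging the names of the agents if necessary, $\lambda=1$. Let $i$ rank $\alpha$ above $\omega$ above $\beta$. For small $\delta>0$, let $k$ have the pair type with $\phi=1$, $u(a)=-2$, $u(b)=-2+\delta$, and $u=-2-\delta$ elsewhere. The outcome is $\alpha$, and her utility is $-1+\delta$. If she reports $e$, then she is out unless she is a neighbor of $i$, so she obtains at least $-(1+\delta)y_e$. Letting $\delta\to0$ gives $y_e=1$. Thus $M_i$ meets the face $Y$ of states with neighbor $k$. Restrict $f$ to $Y$ and let $i$ report $[v]$, where $v$ is not isolated. By PO, her state is $(v,\{k\})$. Hence $i\to k$.

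Finally, if $i\to k$, then by Claim~\ref{c:robust}(ii) agent $i$ is out when she and all third agents report $e$, whatever $k$ reports. So $[i]$ vanishes on $M_k$. \qed
\end{proof}

\begin{clm}\label{c:cycle}
There are no three agents with $1\to2\to3\to1$.
\end{clm}

\begin{proof}
Suppose that there are, and let all other agents report $e$ throughout. In Steps 1 and 2 we consider the pair $1,2$ while agent $3$ reports $c$. By rotation, the conclusions hold for every pair in the cycle.

\smallskip\noindent\emph{Step 1: against a pair type, either agent of the pair stays out by reporting $e$.}
Let $2$ report $e$. Since $3\to1$, Claim~\ref{c:robust}(ii) shows that $3$ gets $(a,\emptyset)$. So $1$ is on neither $a$ nor $b$. Any plot now gives negative utility to $1$ and to $2$, and by PO both are out.

Let $1$ report $e$. Consider the menus $K_\tau$ of agent $2$ against reports $\tau$ of agent $3$, with $Y$ and $y$ referring to these two agents. Since $1\to2$, the function $[1]$ vanishes on $K_e=M_2$. Since $2\to3$, we have $K_e\preceq K_c$.

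Suppose that some $q\in K_c\cap Y$ has $[1](q)=r>0$. Let agent $2$ report
\[
\theta=[1]-\tfrac r2[\V]+2([3]-[\V]).
\]
Then $\theta(q)>0$, and every state outside $Y$ other than out has negative utility. Against the report $e$, agent $2$ is out. Hence, for $t<0$, type $[a]+t[2]$ of agent $3$ can secure utility at least $0$, and her truthful report gives $y\leq1/|t|$. Under that report, whenever $2$ and $3$ are not neighbors, PO requires that $2$ and all agents of type $e$ are out and that $3$ gets $(a,\emptyset)$. So type $c$ can obtain her best state with probability arbitrarily close to one. By SP, she obtains it with certainty. Against $c$, agent $2$ is therefore not a neighbor of $3$ and has utility at most $0$. This contradicts $\theta(q)>0$.

Thus $[1]$ vanishes on $K_c\cap Y$, and inequality \eqref{eq:delta} for the type $[1]$ shows that it vanishes on $K_c$. So $1$ and $2$ are never neighbors, and $1$ is out by PO.

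\smallskip\noindent\emph{Step 2: pair types always lead to $\omega$.}
Let $T$ be the supremum of $\Pr[\alpha]+\Pr[\beta]$ over all pair types of $1$ and $2$. When both agents rank $\alpha$ strictly first, PO excludes $\beta$, and by SP the probability of $\alpha$ is a constant. Start from any pair types and change first one report and then the other to $(1,1-\varepsilon)$. By SP, each change retains at least a fraction $1-\varepsilon$ of $\Pr[\alpha]+\Pr[\beta]$. So the constant equals $T$. Likewise, $\Pr[\beta]=T$ when both rank $\beta$ strictly first.

Let agent $1$ have type $(2,1)$ and agent $2$ have type $(1,2)$. Suppose that $1$ reports $(1,-M)$ instead. By Step 1 and SP, the type $(1,-M)$ has nonnegative utility, so $\Pr[\beta]\leq1/M$. Agent $2$ could obtain $\alpha$ with probability $T$ by ranking it first, so $\Pr[\alpha]+2\Pr[\beta]\geq T$. Letting $M\to\infty$ shows that the truthful utility of agent $1$ is at least $2T$. The same holds for agent $2$. But their truthful utilities sum to $3(\Pr[\alpha]+\Pr[\beta])\leq3T$. Hence $T=0$.

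\smallskip\noindent\emph{Step 3: for some pair, they do not.}
When all three agents report $c$, PO requires that one gets $(a,\emptyset)$ and the others are out. Let $k$ be one of the three who gets $a$ with probability less than one. Change her report to
\[
c^+=4[a]+3[b]-[\V]-\sum_j[j].
\]
Nobody values any agent positively, so nobody has negative utility. If $k$ were on $b$, then $a$ would be empty and she could move there. So again one agent gets $(a,\emptyset)$ and the others are out. By SP for type $c$, the probability that $k$ gets $a$ has not risen. Hence another of the three, say $i$, gets $(a,\emptyset)$ with positive probability and is otherwise out. The third agent keeps reporting $c$.

Change the report of $i$ to $3[a]-2[\V]+[k]$. By SP, her expected utility is positive. Nobody values her positively, so she is on $a$ or out. Whenever she is on $a$, all agents but $i$ and $k$ are out, and PO puts $k$ on $b$. So $\alpha$ has positive probability, and otherwise $i$ is out.

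Change the report of $i$ to the pair type $(1,-1)$. The same reasoning shows that $\alpha$ has some probability $p>0$, and otherwise $i$ is out. Moreover, $k$ is always out or on $a$ or $b$.

Finally, consider the pair type of $k$ with $\phi=1$, $u(a)=u(b)=-p/2$, and $u=-2$ elsewhere. By reporting $c^+$ she obtains at least $p/2$. Her truthful utility is therefore positive, which contradicts Step 2 for the pair $i,k$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Claims~\ref{c:two} and~\ref{c:cycle}, the relation $\to$ is a transitive tournament. Let $d$ satisfy $d\to k$ for all $k\neq d$. The menu $M_d$ contains $0$ and all states $(v,\emptyset)$. By Claim~\ref{c:robust}(iii) and induction on the number of neighbors, it contains all states. So $M_d=P_d$.

Change the reports of the other agents from $e$ to $[d]$ or $-[d]$, one at a time. By Claim~\ref{c:robust}(ii), the menu of $d$ remains $P_d$.

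We now show that the menu is $P_d$ for all reports of the others, by induction on the number of them whose report is not $\pm[d]$. Let $k$ be such an agent, with report $\tau$. By induction, $K_{-[d]}=K_{[d]}=P_d$. Strategyproofness for the types $-[d]$ and $[d]$ gives $y_{-[d]}\leq y_\tau\leq y_{[d]}$ for every report of $d$. Hence
\[
P_d\preceq K_\tau\preceq P_d .
\]
We apply Claim~\ref{c:compare} four times. The first relation shows that $K_\tau$ meets $Y$. The second gives $0\in K_\tau$ by (c). The first then gives $Y\subseteq K_\tau$ by (a), and the second gives $P_d\subseteq K_\tau$ by (b).

So every state is always available to $d$. By SP, she is a dictator. \qed
\end{proof}

It follows that only one agent can be given any guarantee.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $k$ be any agent other than the dictator and let $z$ be any of her states. Then there is a profile at which $k$ is certain to be strictly worse off than in $z$. In particular, no SP and efficient mechanism is individually rational with respect to any default allocation, even in expectation. Nor does any such mechanism always give equal expected utility to agents with identical values.
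\end{corollary}

\begin{proof}
If $z$ is out, let $k$ report $e$ and let the dictator report $[k]$. If $z=(v,B)$, let both report $[v]$. For the last statement, let everyone report $[a]$. \qed
\end{proof}

Next, we determine what happens after the dictator has chosen, when the plot graph is a disjoint union of edges. We call these edges \emph{rooms}. A profile is \emph{tie-free} if no agent is indifferent between two of her states.

A \emph{sequential dictatorship} is the following procedure on tie-free profiles. Initially all rooms are open and all agents are unsettled. In each round an unsettled agent is selected, as a function of the reports of the settled agents only. She takes her best option among staying out, taking a plot in an open room alone, and taking such a plot with an unsettled agent as her neighbor. She and her neighbor, if any, become settled, and her room, if any, is closed. When no room is open, all unsettled agents are out.

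\begin{theorem}\label{thm:rooms}
Let the plot graph be a disjoint union of edges. On tie-free profiles, every SP and efficient mechanism coincides with a sequential dictatorship. Conversely, every sequential dictatorship extends to all profiles as a deterministic mechanism that is SP and ex ante PO.
\end{theorem}

\begin{proof}
We construct the rounds inductively. Fix tie-free reports of the settled agents, and suppose that their states are those given by the earlier rounds, whatever the unsettled agents report. The unsettled agents then face a smaller problem on the open rooms. Identify its types with the types that give value zero to closed plots and settled agents. On these types the mechanism is SP and efficient for the smaller problem.

If a room is open and at least two agents are unsettled, Theorem~\ref{thm:main} gives a dictator $d$ for the smaller problem. The last induction in its proof uses only SP and allows $\tau$ to be any report at all. So every state of the smaller problem is available to $d$ under all reports of the other unsettled agents, and by SP each type of $d$ obtains a best one. If only one agent is unsettled, the same conclusion follows from PO. When the report of $d$ has no ties, her best state fixes the states of the newly settled agents. This continues the induction.

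For the converse, extend the selection of agents arbitrarily to reports with ties. Run the procedure as long as the selected agent has a unique best option. If she has several, keep all remaining allocations that are best for her. Then let the other unsettled agents, in a fixed order, each keep their best allocations among those left, and return one of the survivors.

Each agent either gets her best outcome in a set that does not depend on her report, or has her state fixed before her report is used. So the mechanism is SP. A lottery that is at least as good for everyone must, by induction on the rounds, use only allocations that survive every round. These all give the same utilities, so the outcome is ex ante PO. \qed
\end{proof}

Three remarks mark the limits of these results.

\begin{remark}[Necessity of an edge]
Suppose that there are at least two plots and no edges. Then some deterministic SP and PO mechanism has no dictator. Indeed, housing markets with arbitrary weak preferences admit a deterministic mechanism that is SP, PO and individually rational \citep{AlMo11,JaMa12}. Add $n$ objects that represent being out, and $|\V|$ agents who are indifferent between all objects. Endow two of the original agents with plots, and distribute the other objects arbitrarily. Each of these two agents obtains her own plot whenever it is the only one she values, so nobody is a dictator.
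\end{remark}

\begin{remark}[Larger and smaller domains]
The last induction in the proof of Theorem~\ref{thm:main} allows arbitrary reports. The theorem therefore extends to every larger domain in which agents care only about their own states. This covers real or non-additive utilities and, for deterministic mechanisms, ordinal preferences and values of $-\infty$. On the other hand, the proof uses negative values, ties, and the possibility of leaving agents out. It does not cover the model of \citet{EPTZ20}, in which values are nonnegative and everyone gets a plot. Nor does it replace the theorems of \citet{Aziz21}, which hold on restricted domains.
\end{remark}

\begin{remark}[Ex post Pareto optimality]
For lotteries, ex ante PO cannot be weakened to PO of each realized allocation. A uniformly random serial dictatorship, in which ties are left to later agents, is SP and realizes only PO allocations, but it has no dictator. We used ex ante PO only to obtain $\lambda\in\{0,1\}$ in Claim~\ref{c:two}. When the plot graph has an edge, Theorem~\ref{thm:main} shows that every fixed lottery over deterministic SP and PO mechanisms draws a dictator independently of the reports. We leave open whether a random dictatorship theorem holds for all SP mechanisms that realize only PO allocations.
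\end{remark}

\begin{thebibliography}{99}

\bibitem[Alcalde and Barber\`a(1994)]{AlBa94}
J.~Alcalde and S.~Barber\`a. Top dominance and the possibility of strategy-proof stable solutions to matching problems. \emph{Economic Theory}, 4, 1994.

\bibitem[Alcalde-Unzu and Molis(2011)]{AlMo11}
J.~Alcalde-Unzu and E.~Molis. Exchange of indivisible goods and indifferences: The top trading absorbing sets mechanisms. \emph{Games and Economic Behavior}, 73, 2011.

\bibitem[Aziz(2021)]{Aziz21}
H.~Aziz. Individually rational land and neighbor allocation: Impossibility results. arXiv:2106.03000, 2021.

\bibitem[Barber\`a and Peleg(1990)]{BaPe90}
S.~Barber\`a and B.~Peleg. Strategy-proof voting schemes with continuous preferences. \emph{Social Choice and Welfare}, 7, 1990.

\bibitem[Chan et~al.(2016)]{CHL16}
P.~H. Chan, X.~Huang, Z.~Liu, C.~Zhang, and S.~Zhang. Assignment and pricing in roommate market. In \emph{Proceedings of AAAI}, 2016.

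\bibitem[Dutta et~al.(2007)]{DPS07}
B.~Dutta, H.~Peters, and A.~Sen. Strategy-proof cardinal decision schemes. \emph{Social Choice and Welfare}, 28, 2007.

\bibitem[Elkind et~al.(2020)]{EPTZ20}
E.~Elkind, N.~Patel, A.~Tsang, and Y.~Zick. Keeping your friends close: Land allocation with friends. arXiv:2003.03558, 2020.

\bibitem[Gibbard(1973)]{Gibb73}
A.~Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica}, 41, 1973.

\bibitem[Hosseini et~al.(2024)]{HNR24}
H.~Hosseini, S.~Narang, and S.~Roy. Strategyproof matching of roommates and rooms. arXiv:2412.13887, 2024.

\bibitem[Hylland(1980)]{Hyll80}
A.~Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Unpublished manuscript, University of Oslo, 1980.

\bibitem[Jaramillo and Manjunath(2012)]{JaMa12}
P.~Jaramillo and V.~Manjunath. The difference indifference makes in strategy-proof allocation of objects. \emph{Journal of Economic Theory}, 147, 2012.

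\bibitem[P\'apai(2000)]{Papa00}
S.~P\'apai. Strategyproof assignment by hierarchical exchange. \emph{Econometrica}, 68, 2000.

\bibitem[Pycia and \"Unver(2017)]{PyUn17}
M.~Pycia and M.~U. \"Unver. Incentive compatible allocation and exchange of discrete resources. \emph{Theoretical Economics}, 12, 2017.

\bibitem[Rochet(1987)]{Roch87}
J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16, 1987.

\bibitem[Rodr\'iguez-\'Alvarez(2009)]{Rodr09}
C.~Rodr\'iguez-\'Alvarez. Strategy-proof coalition formation. \emph{International Journal of Game Theory}, 38, 2009.

\bibitem[Root and Ahn(2020)]{RoAh20}
J.~Root and D.~S. Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.

\bibitem[Satterthwaite(1975)]{Satt75}
M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. \emph{Journal of Economic Theory}, 10, 1975.

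\bibitem[S\"onmez(1999)]{Sonm99}
T.~S\"onmez. Strategy-proofness and essentially single-valued cores. \emph{Econometrica}, 67, 1999.

\end{thebibliography}

\end{document}
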